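# ON OBLIQUE DESCENT FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goldstein [1] drives the gradient to 0 along a wide class of directions, but reaches the infimum of a convex function only along the gradient itself. We determine how oblique the directions may be. Let the Hilbert space have dimension $n$, $2\le n\le\infty$. Let the directions satisfy Goldstein's forcing condition and make with the gradient an angle whose cosine is at least $\theta(\|\nabla f\|)$, with $\theta$ nondecreasing. His iteration minimizes every Fréchet differentiable convex function, for all such directions, if and only if

$$\int_0^1\theta(t)^{n/(n+2)}\,\frac{dt}{t}=\infty ,$$

the exponent being 1 when $n=\infty$. Uniform continuity of the gradient, bounded level sets and the existence of a minimizer are not assumed. For Lipschitz gradients, and directions no shorter than a fixed multiple of the gradient, we also find the worst error after $N$ steps up to constants in the exponent, and the exact series test for a prescribed nonincreasing sequence of cosine bounds.

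---

Throughout, $H$ is a real Hilbert space of dimension $n$, $2\le n\le\infty$, with inner product $[\cdot,\cdot]$. Put $p=n/(n+2)$, and $p=1$ if $n=\infty$. The letter $C$ denotes positive constants depending only on $n$. The function $f:H\to\mathbb R$ is convex, and Fréchet differentiable at each point of $S=\{x:f(x)\le f(x_0)\}$. It is therefore continuous on $H$. Write $\nabla f_k=\nabla f(x_k)$.

We recall the iteration of [1], with parameter $\sigma\in(0,1/2]$. If $\nabla f_k=0$ the sequence stays at $x_k$. If not, a direction $\varphi_k$ with $[\nabla f_k,\varphi_k]>0$ is given, and we form

$$g_k(\rho)=\frac{f(x_k)-f(x_k-\rho\varphi_k)}{\rho[\nabla f_k,\varphi_k]},\qquad c_k=\frac{[\nabla f_k,\varphi_k]}{\|\nabla f_k\|\,\|\varphi_k\|}.$$

The step $\rho_k=1$ is taken if $g_k(1)\ge\sigma$. Failing this, $\rho_k>0$ is any number with $\sigma\le g_k(\rho_k)\le1-\sigma$. Then $x_{k+1}=x_k-\rho_k\varphi_k$. We call such a sequence a *run*. Every run satisfies

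$$f(x_k)-f(x_{k+1})\ge\sigma c_k\|\nabla f_k\|\,\|x_{k+1}-x_k\|.\tag{1}$$

The *forcing condition* of [1] asks that for each $\epsilon>0$ there be $\delta>0$ such that $\|\nabla f_k\|\ge\epsilon$ implies $[\nabla f_k,\varphi_k]\ge\delta$.

Fix a nondecreasing function $\theta:(0,\infty)\to[0,1]$ and put $\theta_j=\theta(2^{-j})$. For $1\le N\le\infty$ define

$$W(N)=\min_{i=0,1,2,\dots}\Big\{\,i+\Big(\sum_{i\le j\le\log_2N}\theta_j^{\,p}\Big)^{1/p}\Big\}.$$

If

$$\int_0^1\theta(t)^p\,\frac{dt}{t}=\infty,\tag{2}$$

then $W(N)\to\infty$. Otherwise $W(\infty)$ is finite.

Theorem 1(c) of [1] gives $f(x_k)\to\inf f$ when $\varphi_k=\nabla f_k$, $f$ is bounded below, and $\nabla f$ is uniformly continuous on $S$. Later work without bounded level sets treats the gradient direction [2], [3], more general descent methods in $\mathbb R^n$ [4], uniformly equivalent variable metrics [5], and fixed non-Euclidean norms [6]. No novelty is claimed here for constant $\theta$. Some restriction on the directions is to be expected, since a sequence along which the gradient of a convex function tends to 0 need not be minimizing; see [7], [8]. We know of no earlier condition on vanishing cosines that is necessary and sufficient, or that depends on the dimension.

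**Theorem 1.**

(a) *Assume (2). If a run satisfies the forcing condition and $c_k\ge\theta(\|\nabla f_k\|)$, then $f(x_k)$ decreases to $\inf_Hf$, finite or not. Every weak cluster point of the run minimizes $f$.*

(b) *Assume that (2) fails. Then there are a convex $f$ with 1-Lipschitz gradient and $\min f=f(0)=0$, a point $x_0$ with $\|x_0\|\le1$, and a bounded map $\varphi:H\to H$ satisfying*

$$[\nabla f,\varphi]\ge\|\nabla f\|^2,\qquad[\nabla f,\varphi]\ge\theta(\|\nabla f\|)\,\|\nabla f\|\,\|\varphi\|$$

*wherever $\nabla f\ne0$, such that the run with $\varphi_k=\varphi(x_k)$ has, for every $k$,*

$$\rho_k=1,\qquad c_k\ge\theta\Big(\max\Big\{\|\nabla f_k\|,\frac1{k+1}\Big\}\Big),\qquad f(x_k)\ge\exp\big(-C(1+W(\infty))\big)>0 .$$

**Proof.** (a) The first two steps show that a run cannot travel far without a definite decrease of $f$. They use neither (2) nor the forcing condition.

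*Step 1.* Suppose $f(0)=0$. At a point $z\in S$ with $f(z)>0$ put

$$\omega(z)=\frac{f(z)}{\|z\|\,\|\nabla f(z)\|}.$$

Convexity gives $f(z)\le[\nabla f(z),z]$, so $\omega(z)\le1$. In finite dimension more is true.

*If $n<\infty$, and $z_1,\dots,z_r\in S$ satisfy $f(z_1)\ge\dots\ge f(z_r)>0$ and $\|z_{i+1}\|\ge2\sqrt n\,\|z_i\|$, then*

$$\sum_i\omega(z_i)^{n/2}\le C.\tag{3}$$

Take orthonormal coordinates and let $u_i=z_i/\|z_i\|_\infty$. For $i<l$ the number $\lambda=\|z_i\|_\infty/\|z_l\|_\infty$ is at most $1/2$, so $f(\lambda z_l)\le\lambda f(z_l)\le f(z_i)/2$. The gradient inequality at $z_i$ gives $[\nabla f(z_i),z_i-\lambda z_l]\ge f(z_i)/2$. Since $z_i-\lambda z_l=\|z_i\|_\infty(u_i-u_l)$, it follows that

$$[\nabla f(z_i),u_i-u_l]\ge\tfrac12\,\omega(z_i)\|\nabla f(z_i)\|.$$

Each $u_i$ lies in one of the $2n$ facets of $[-1,1]^n$, and it suffices to sum over one facet. Let $\Pi$ be its hyperplane. Let $\nu_i$ be the normalized component of $\nabla f(z_i)$ parallel to $\Pi$. This component can vanish only for the last index in the facet, and then we take any unit vector parallel to $\Pi$. Thus $[\nu_i,u_i-u_l]\ge\omega(z_i)/2$ for $i<l$ in the facet.

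Consider the caps

$$U_i=\{u\in\Pi:\ \|u-u_i\|\le1,\ \ [\nu_i,u-u_i]>1-\omega(z_i)/2\}.$$

If $u\in U_i$ and $l>i$, then $[\nu_i,u-u_l]>1$, so $u\notin U_l$. The caps are therefore disjoint, and they lie in an $(n-1)$-cube of side 4. A cap of height $t\le1/2$ contains a cone of height $t$ over an $(n-2)$-ball of radius $\sqrt t$, so its volume is at least $t^{n/2}/C$. This proves (3).

*Step 2.* Let $y\in H$, and suppose that $a_k=f(x_k)-f(y)>0$ for $k\le N$. Take $R\ge\|x_0-y\|$ and put

$$M_k=\max\{R,\|x_0-y\|,\dots,\|x_k-y\|\}.$$

*Let $T$ be a set of integers $j\ge0$ with $2^{j+1}R\le M_N$. For $j\in T$ let $\gamma_j\ge0$ be such that $c_k\ge\gamma_j$ whenever $M_k<2^{j+1}R$. Then*

$$\Big(\sum_{j\in T}\gamma_j^{\,p}\Big)^{1/p}\le\frac C\sigma\log\frac{a_0}{a_N}.\tag{4}$$

We may suppose $y=0$ and $f(0)=0$. Since $M_{k+1}-M_k\le\|x_{k+1}-x_k\|$, (1) gives

$$\log\frac{a_k}{a_{k+1}}\ge\frac{a_k-a_{k+1}}{a_k}\ge\sigma c_k\frac{\|\nabla f_k\|}{a_k}(M_{k+1}-M_k).$$

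The intervals $[M_k,M_{k+1})$, $k<N$, partition $[R,M_N)$. Among the $k$ whose interval meets $[2^jR,2^{j+1}R)$, let $k(j)$ minimize $\|\nabla f_k\|/a_k$. Then $k(j)$ is nondecreasing in $j$. With $\mu_j=2^jR\,\|\nabla f_{k(j)}\|/a_{k(j)}$, summation over $k$ yields

$$\sigma\sum_{j\in T}\gamma_j\mu_j\le\log\frac{a_0}{a_N}.\tag{5}$$

As $0<\|x_{k(j)}\|<2^{j+1}R$, there is an integer $d=d(j)\ge0$ with $2^{j-d}R\le\|x_{k(j)}\|<2^{j-d+1}R$. Hence

$$1/\mu_j\le2^{1-d(j)}\,\omega(x_{k(j)}).$$

In particular $\mu_j\ge1/2$, which proves (4) for $n=\infty$.

For $n<\infty$ choose an integer $\ell$ with $2^{\ell-1}\ge2\sqrt n$. The points $x_{k(j)}$ with a given value of $d(j)$ and a given residue of $j$ modulo $\ell$ satisfy the hypotheses of (3). Therefore

$$\sum_{j\in T}\mu_j^{-n/2}\le C\ell\sum_{d\ge0}2^{(1-d)n/2}\le C.$$

Since $p/(1-p)=n/2$, Hölder's inequality gives

$$\sum\gamma_j^{\,p}\le\Big(\sum\gamma_j\mu_j\Big)^p\Big(\sum\mu_j^{-n/2}\Big)^{1-p},$$

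and (4) follows from (5).

*Step 3.* Suppose the run is not minimizing. Then for some $y$ and $a>0$ we have $f(x_k)\ge f(y)+a$ for all $k$. Take $R=\|x_0-y\|$. By convexity $\|\nabla f_k\|\ge a/M_k$, so (4) applies with $\gamma_j=\theta(a/(2^{j+1}R))$. Its right side is bounded in $N$, while $\sum\gamma_j^p=\infty$ by (2). Hence $M_k$ is bounded.

Thus $\|\nabla f_k\|\ge\epsilon$ for some $\epsilon>0$, and $c_k\ge\theta(\epsilon)$, which is positive by (2). By (1) the lengths of the steps are summable, so $x_k$ converges in norm to some $z\in S$.

If a continuous convex function is Fréchet differentiable at $z$, its subgradients at points tending to $z$ tend in norm to $\nabla f(z)$ [9, Chapter 2]. So $\nabla f_{k+1}-\nabla f_k\to0$. From $f(x_k)-f(x_{k+1})\ge[\nabla f_{k+1},x_k-x_{k+1}]$ we obtain

$$g_k(\rho_k)\ge1-\frac{\|\nabla f_{k+1}-\nabla f_k\|}{\epsilon\,\theta(\epsilon)}>1-\sigma$$

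for large $k$. For these $k$ the rule must have taken $\rho_k=1$. By the forcing condition each such step lowers $f$ by at least a fixed $\sigma\delta>0$, which is impossible.

Hence $f(x_k)\to\inf f$. The assertion on cluster points follows from the weak lower semicontinuity of $f$.

(b) We construct a polygon that runs to infinity along the boundary of a convex set, tilt it slightly inward, and smooth the resulting function.

*Step 4.* For $n<\infty$ let $1=e_0\ge e_1\ge\dots>0$ satisfy $\sum e_j^{n/2}\le4$. For $n=\infty$ let $e_j=1$.

*There are vectors $h_j$ $(j\ge0)$ and $q_j$ $(j\ge1)$, and a constant $B\ge1$ depending only on $n$, such that for all $l\ge0$*

$$\begin{gathered}\|h_j\|\le B\,16^{-j},\qquad\|q_j\|\le B\,16^j/e_j,\qquad\|h_0\|\ge1,\qquad[h_l,h_0]\le\|h_0\|^2,\\ [h_l,q_j]\le1=[h_{j-1},q_j]=[h_j,q_j].\end{gathered}\tag{6}$$

If $n=\infty$, take an orthonormal sequence $u_j$ and set $h_j=16^{-j}u_j$, $q_j=16^{j-1}u_{j-1}+16^ju_j$.

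Let $n<\infty$. We divide the indices $0,1,2,\dots$ into consecutive finite *layers*. If a layer begins at $j$, its *mesh* $\eta$ is the power of $1/2$ with $e_j\le\eta^2<4e_j$. The layer has one index $l$ for each point $v_l$ of the grid $\{0,\eta,\dots,1\}^{n-2}$. For $n=2$ the grid is a single point.

We list the grid so that consecutive points are neighbors and the first and last are corners of the cube. The usual back-and-forth ordering does this from any initial corner. The first layer starts at the origin, and each later layer at the corner where its predecessor ended. For $l$ in the layer, let $\epsilon_l=\eta^2$, and let $w_l$ be the sum of the squared meshes of all earlier layers. Then $\epsilon_l$ is nonincreasing and $e_l\le\epsilon_l\le1$.

The $w_l$ are bounded. Indeed, the layers in which a mesh occurs for the first time contribute at most $4/3$. Any other layer has the same mesh $\eta$ as its predecessor. That predecessor has at least $\eta^{2-n}$ indices $l$, each with $e_l>\eta^2/4$, so the sum of $e_l^{n/2}$ over it is at least $2^{-n}\eta^2$. Hence $w_l\le4/3+2^{n+2}$.

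The vectors

$$A_l=(\epsilon_l+w_l-\|v_l\|^2,\ 2v_l,\ -1)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$$

are thus bounded by $C$. For $v\in\mathbb R^{n-2}$ and $w\in\mathbb R$, put

$$D_l=[A_l,(1,v,w+\|v\|^2)]=\epsilon_l+w_l-w-\|v-v_l\|^2.$$

Given $j\ge1$, we choose $(v,w)$ so that $D_j=16D_{j-1}\ge\frac34\epsilon_j$.

- If $j-1$ and $j$ are in the same layer, take $w=w_j$ and $v=v_{j-1}+t(v_j-v_{j-1})$. Then $D_{j-1}=\epsilon_j(1-t^2)$ and $D_j=\epsilon_j(1-(1-t)^2)$, and a suitable $t\in[1/2,1]$ exists by continuity.
- If $j$ begins a layer, take $v=v_j=v_{j-1}$ and $w=w_j-\epsilon_j/15$. Then $D_{j-1}=\epsilon_j/15$ and $D_j=16\epsilon_j/15$.

In both cases $w\ge w_{j-1}$. Let $l\le j-2$. If $l$ is in the layer of $j-1$, then $\|v-v_l\|^2\ge\epsilon_l$. If it is in an earlier layer, then $w_l+\epsilon_l\le w$. Either way $D_l\le0$. For $l>j$ we have $w_l-w_j\le(l-j)\epsilon_j$, so

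$$D_l\le(l-j+2)\epsilon_j\le16^{l-j}D_j.$$

Set $h_l=16^{-l}A_l$ and $q_j=16^jD_j^{-1}(1,v,w+\|v\|^2)$. Then $[h_l,q_j]=16^{j-l}D_l/D_j$, which gives the second line of (6). The norm bounds are immediate. Finally $A_0=(1,0,-1)$, so $[h_l,h_0]\le16^{-l}(l+2)\le2=\|h_0\|^2$.

*Step 5.* Let $i$ attain the minimum defining $W(\infty)$, and put

$$V=1+W(\infty),\qquad K=68B^2,\qquad m=i+\lceil KV\rceil,\qquad\beta_j=(\theta_j/V)^p\quad(j\ge i).$$

The $\beta_j$ are nonincreasing with sum at most 1. Hence $KV\beta_j\le1$ for $j\ge m$.

For $n<\infty$ apply Step 4 with $e_0=1$ and $e_{j+1}=\max\{4^{-j},\beta_{m+j}^{2/n}\}$. This is allowed because $\sum e_j^{n/2}\le1+4/3+1$. For $n=\infty$ apply it with $e_j=1$. For $j\ge1$ define

$$\delta_j=\max\{2^{-j},\tfrac12KV\beta_{m+j}\},\qquad b_1=1,\qquad b_{j+1}=(1-\delta_j)b_j.$$

We have $\delta_j\le1/2$, $\sum\delta_j\le1+KV/2$ and $1/p=1+2/n$. Consequently

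$$b_j\ge2^{1-j},\qquad b_j\ge\exp(-2-KV),\qquad\delta_je_{j+1}\ge\tfrac12K\theta_{m+j}.\tag{7}$$

Let $F(x)=\sup_l[h_l,x]$. This function is convex, positively homogeneous and $B$-Lipschitz. It is nonnegative because $h_l\to0$. Put $Y_0=q_1+h_0$, and $Y_j=b_jq_j$ for $j\ge1$.

By (6), $F$ agrees with $[h_j,\cdot]$ at $Y_j$ and $Y_{j+1}$, hence on the segment between them. So $h_j$ is a subgradient of $F$ along that segment. Moreover, for $j\ge0$,

$$\begin{gathered}[h_j,Y_j-Y_{j+1}]\ge4^{-j},\qquad\|Y_j-Y_{j+1}\|\le17B\,64^j,\\ [h_j,Y_j-Y_{j+1}]\ge2\theta_{m+j}\|h_j\|\,\|Y_j-Y_{j+1}\|.\end{gathered}\tag{8}$$

For $j\ge1$ this follows from (6) and (7), since the inner product equals $b_j\delta_j$ and the length is at most $17Bb_j16^j/e_{j+1}$. For $j=0$ it follows from $Y_0-Y_1=h_0$ and $\theta_m\le V\beta_m\le1/K$.

*Step 6.* Put $\lambda=1/(34B)$ and $\tau=2^{-m-1}\lambda/(10B^2)$, and define

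$$f(x)=\min_{y\in H}\big\{\tau F(y)+\tfrac12\|x-y\|^2\big\}.$$

We use the standard properties of this envelope [10]. It is convex, its gradient is 1-Lipschitz and bounded by $\tau B$, and $\min f=f(0)=0$. If $G$ is a subgradient of $\tau F$ at $y$, then

$$\nabla f(y+G)=G,\qquad f(y+G)=\tau F(y)+\tfrac12\|G\|^2.$$

Divide the segment from $\lambda Y_j$ to $\lambda Y_{j+1}$ into $2^{m+1}64^j$ equal parts, and list all the division points in order as $y_0,y_1,\dots$. By (8), $\|y_k-y_{k+1}\|\le1/4$. If the part from $y_k$ to $y_{k+1}$ belongs to segment $j$, set

$$G_k=\tau h_j,\qquad x_k=y_k+G_k,\qquad\varphi_k=x_k-x_{k+1}.$$

Then $\nabla f_k=G_k$, and $\|x_0\|\le17B\lambda+\tau B\le1$.

Both $\|G_k\|$ and $\|G_{k+1}\|$ are at most $\Gamma=\tau B16^{-j}$. By (8) and the choice of $\tau$,

$$\Delta:=\tau F(y_k)-\tau F(y_{k+1})=[G_k,y_k-y_{k+1}]\ge\tau\lambda2^{-m-1}256^{-j}=10\Gamma^2.$$

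In particular $\|y_k-y_{k+1}\|\ge10\Gamma$. Since $\varphi_k$ differs from $y_k-y_{k+1}$ by at most $2\Gamma$, we get

$$0.8\Delta\le[G_k,\varphi_k]\le1.2\Delta,\qquad\|\varphi_k\|\le1.2\|y_k-y_{k+1}\|,\qquad f(x_k)-f(x_{k+1})\ge0.95\Delta.$$

Thus $g_k(1)>1/2\ge\sigma$, and $\{x_k\}$ is a run with unit steps. Also $\|\varphi_k\|\le1$ and $[G_k,\varphi_k]\ge\|G_k\|^2$, and the last inequality of (8) gives $c_k\ge\theta_{m+j}$.

Now $\|G_k\|\le2^{-m-j}$. We also have $k+1\ge2^{m+j}$ if $j\ge1$, or if $k$ is the last step of segment 0. In the other steps of segment 0, $\varphi_k$ is a positive multiple of $G_k$, so $c_k=1$. This proves the stated bound on $c_k$. By (7) and $m\le CV$,

$$f(x_k)\ge\tau F(y_k)\ge\tau\lambda\exp(-2-KV)\ge\exp(-CV).$$

The $x_k$ are distinct, since their values decrease strictly. Define $\varphi(x_k)=\varphi_k$, and $\varphi=\nabla f$ at all other points. This map has the required properties. Q.E.D.

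**Remarks**

1. With $\theta\equiv1$ and $\varphi_k=\nabla f_k$, part (a) contains Theorem 1(c) of [1]. The example in (b) satisfies every hypothesis of Theorem 1(a) of [1]. Its gradients tend to 0, but its values stay away from the minimum.

2. Let $\theta(t)=(1+\log_2(1/t))^{-\alpha}$ for $t\le1$, with $\alpha\ge0$. Then (2) holds exactly when $\alpha\le1+2/n$. The threshold is 2 in the plane and 1 in infinite dimension. No power $\theta(t)=t^\alpha$ with $\alpha>0$ is sufficient, even in the plane.

3. The necessity of (2) concerns the class of all convex functions. A particular function may need less. If $S$ is bounded, Step 3 works for every positive $\theta$.

**Corollary.** *Let $\kappa:(0,\infty)\to[1,\infty)$ be nonincreasing. Consider runs with $\varphi_k=P_k\nabla f_k$, where $P_k$ is bounded and self-adjoint, $P_k\ge\frac12I$, and the condition number of $P_k$ is at most $\kappa(\|\nabla f_k\|)$. All such runs, on all Fréchet differentiable convex functions on $H$, are minimizing if and only if $\int_0^1\kappa(t)^{-p/2}\,dt/t=\infty$.*

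**Proof.** If $0<aI\le P\le bI$, then $\|Pu\|^2\le b[Pu,u]$ and $a\|u\|^2\le[Pu,u]$. Hence $c_k\ge\kappa(\|\nabla f_k\|)^{-1/2}$. The forcing condition is clear, and Theorem 1(a) gives sufficiency.

If the integral converges, take the run of Theorem 1(b) for $\theta=\min\{1,2\kappa^{-1/2}\}$. Write $c=c_k$, $s=\sqrt{1-c^2}$ and $r=\|\varphi_k\|/\|\nabla f_k\|$, so that $rc\ge1$. Choose orthonormal $u,u'$ with $\nabla f_k=\|\nabla f_k\|u$ and $\varphi_k=\|\varphi_k\|(cu+su')$. Let $P_k$ have the matrix

$$r\begin{pmatrix}c&s\\ s&(1+s^2)/c\end{pmatrix}$$

on their span, and equal $rI$ on its orthogonal complement. Then $P_k\nabla f_k=\varphi_k$, and the extreme eigenvalues are $r(1\pm s)/c$. The smaller is $rc/(1+s)\ge1/2$. Their ratio is $(1+s)^2/c^2$, which is 1 if $c=1$ and is always at most $4/c^2$. It is therefore at most $\kappa(\|\nabla f_k\|)$. Q.E.D.

When the gradient is Lipschitz, the same two arguments measure the speed of convergence. We normalize the constants to 1. The scaling is given in the proof of Theorem 3.

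**Theorem 2 (Rate of Descent).** *For $1\le N<\infty$ let $E(N)$ be the supremum of $f(x_N)-f(y)$ over all convex $f$ on $H$ with 1-Lipschitz gradient, all $x_0,y$ with $\|x_0-y\|\le1$ and $f(x_0)-f(y)\le1$, and all runs with*

$$\|\varphi_k\|\ge\|\nabla f_k\|,\qquad c_k\ge\theta(\|\nabla f_k\|)\qquad(k<N).$$

*Then*

$$\exp\big(-C(1+W(N))\big)\le E(N)\le2\exp\big(-\sigma W(N)/C\big).$$

*The same bounds hold if the condition on $c_k$ is replaced by $c_k\ge\theta(1/(k+1))$.*

**Proof.** For the lower bound replace $\theta$ by 0 on $(0,1/N)$. The new value of $W(\infty)$ is the old $W(N)$. Apply Theorem 1(b) and take $y=0$. For $k<N$ we have $1/(k+1)\ge1/N$, so the run satisfies both conditions on $c_k$ for the original $\theta$. Also $\|\varphi_k\|\ge\|\nabla f_k\|$ and $f(x_0)\le1/2$.

For the upper bound we assume only that $c_k\ge\theta(\min\{\|\nabla f_k\|,1/(k+1)\})$. We need the classical estimate

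$$f(x_k)-f(x_{k+1})\ge2\sigma^2c_k^2\|\nabla f_k\|^2.\tag{9}$$

If $\rho_k=1$ it follows from (1), since $2\sigma c_k\le1$. Otherwise the Lipschitz condition gives

$$1-\sigma\ge g_k(\rho_k)\ge1-\frac{\|x_{k+1}-x_k\|}{2c_k\|\nabla f_k\|},$$

and (9) again follows from (1).

We may suppose $a=f(x_N)-f(y)>0$. Let $i$ be the least positive integer with $a\ge2^{-i}$, so that $a\le2^{1-i}$. Use the notation of Step 2 with $R=1$. Consider an integer $j\ge i$ with $2^{8j}\le N$. If $k<2^{8j}$ and $M_k<2^{j+1}$, then

$$\|\nabla f_k\|\ge a/M_k\ge2^{-3j},\qquad c_k\ge\theta_{8j}.$$

If $M_{2^{8j}}<2^{j+1}$, sum (9) over the first $2^{8j}$ steps. The total decrease is at most 1, so $\theta_{8j}\le2^{-j}/\sigma$. The sum of $\theta_{8j}^p$ over these $j$ is at most $C\sigma^{-p}$.

For the remaining $j$ we have $M_N\ge2^{j+1}$, and $M_k<2^{j+1}$ implies $k<2^{8j}$. They form an admissible set $T$ in (4), with $\gamma_j=\theta_{8j}$. The sum of $\theta_{8j}^p$ over them is at most $C(i/\sigma)^p$.

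Since $\theta_l$ is nonincreasing,

$$\sum_{8i\le l\le\log_2N}\theta_l^{\,p}\le8\sum_{i\le j\le(\log_2N)/8}\theta_{8j}^{\,p}\le C(i/\sigma)^p.$$

Thus $W(N)\le8i+Ci/\sigma$, and the result follows from $a\le2^{1-i}$. Q.E.D.

For the function of Remark 2 we have $\theta_j=(1+j)^{-\alpha}$. With $n,\sigma,\alpha$ fixed and $N$ large, Theorem 2 gives the following orders.

| Range of $\alpha$ | Order of $\log(1/E(N))$ |
|---|---|
| $0\le\alpha\le2/n$ | $\log N$ |
| $2/n<\alpha<1+2/n$ | $(\log N)^{1+2/n-\alpha}$ |
| $\alpha=1+2/n$ | $(\log\log N)^{1+2/n}$ |
| $\alpha>1+2/n$ | bounded |

So there is a second threshold: the worst error decays like a power of $N$ exactly when $\alpha\le2/n$.

It is customary to prescribe the cosines as a sequence. For a function bounded below, (9) and Zoutendijk's condition $\sum c_k^2=\infty$ [11] give $\liminf\|\nabla f_k\|=0$. To reach the infimum without bounded level sets a much stronger condition is needed.

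**Theorem 3 (Prescribed Cosines).** *Let $1\ge t_0\ge t_1\ge\dots>0$. Consider runs with $c_k\ge t_k$ and $\|\varphi_k\|\ge b\|\nabla f_k\|$ for some $b>0$. All such runs, on all convex functions on $H$ with Lipschitz gradient, are minimizing if and only if*

$$\sum_{k\ge1}\frac{t_k^{\,p}}{k}=\infty.$$

**Proof.** Let $\theta=t_k$ on $[1/(k+1),1/k)$ for $k\ge1$, and $\theta=t_0$ on $[1,\infty)$. The series diverges exactly when (2) holds. If it converges, Theorem 1(b) supplies a run, with $b=1$, that is not minimizing.

Suppose it diverges, and let $y\in H$. Choose $R>\|x_0-y\|$. Then choose a Lipschitz constant $L$ of $\nabla f$ so large that $Lb\ge1$ and $f(x_0)-f(y)\le LR^2$. The points $x_k/R$ form a run for the function $f(Rx)/(LR^2)$, with directions $\varphi_k/R$ and unchanged $g_k$ and $c_k$. By Theorem 2,

$$f(x_N)-f(y)\le2LR^2\exp(-\sigma W(N)/C),$$

and the right side tends to 0. Since $y$ was arbitrary, the run is minimizing. Q.E.D.

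For instance, $t_k=(\log(k+3))^{-3}$ satisfies Zoutendijk's condition, yet in every dimension $n\ge2$ it admits a run that stays above the minimum by a fixed amount.

## ACKNOWLEDGEMENT

The packing of caps in Step 1 adapts the device of Dudley [12] and of Bronshtein and Ivanov [13] for approximating convex bodies. The idea of building a convex function by cutting many thin pieces from a convex set, used in Step 4, appears in the planar counterexample of [14].
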